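# Doubly exponential lower bounds for descent methods on row sufficient second-order cone linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Keywords:** Second-order cone linear complementarity problem; row sufficiency; merit function; proximal gradient method; lower bound; NP-hardness

**Abstract.** Pan and Chen proved that, for feasible row sufficient second-order cone linear complementarity problems, their constrained reformulations have no stationary points other than solutions. We show that this guarantee does not make the problems tractable. We construct problems of dimension $n$, with bounded entries and a unique, strictly complementary solution, on which their proximal gradient method needs $2^{2^{\Omega(n)}}$ iterations to reach a fixed accuracy. The starting point is at bounded distance from the solution, the initial level set is bounded, and their error bound assumption holds. For their two quartic merit functions and rational data of polynomial length, this order is optimal. A variant satisfies all hypotheses of their linear convergence theorem and needs $2^{2^{\Omega(\sqrt n)}}$ iterations. We also prove that, unless P = NP, no polynomial-time algorithm finds a binary-encoded point of fixed accuracy for row sufficient problems with bounded level sets, even when a solution with bounded integer entries is promised. The examples are not monotone.

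## 1. Introduction

Let $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_q}\subset\mathbb R^n$ be a product of second-order cones, with $\mathcal K^1=\mathbb R_+$. The extended second-order cone linear complementarity problem (SOCLCP) of Pan and Chen [10] asks for $(x,y,z)$ with

$$Mx-Ny+Pz\in\Omega,\qquad x,y\in\mathcal K,\qquad \langle x,y\rangle=0,\tag{1}$$

where $\Omega=\{u\mid Eu-c\in\mathcal E\}$ and $\mathcal E$ is a closed convex cone. The problem is *feasible* if all conditions but the last can be met. Our lower bounds already hold for the standard problem

$$y=Ax+b,\qquad x,y\in\mathcal K,\qquad\langle x,y\rangle=0.\tag{2}$$

Extending Solodov's approach [14], Pan and Chen replace (1) by a smooth minimization problem. For (2), it reads

$$\min_{w=(x,y)\in S} f(w):=\tfrac12\|Ax+b-y\|^2+\gamma\psi(x,y),\qquad S:=\mathcal K\times\mathcal K,\tag{3}$$

with $\gamma>0$. Writing $\tau_i=\langle x_i,y_i\rangle$ for the $i$th block, their main choices of $\psi$ are

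$$\psi_2=\tfrac12\sum\tau_i^2,\quad \psi_3=\sum\big[(1+\tau_i)\ln(1+\tau_i)-\tau_i\big],\quad \psi_4=\sum\ln(1+\tau_i^2),\quad \psi_5=\tfrac12\sum\|x_i\circ y_i\|^2 .$$

Here $\circ$ is the Jordan product, whose first component is $\tau_i$. Their theory rests on three hypotheses.

* **(H1)** *X-row-block-sufficiency*, called row sufficiency below. If $v\in(0^+\Omega)^\circ$ and $\langle (M^Tv)_i,(N^Tv)_i\rangle\le0$ for all $i$, then all these products vanish. For (2), $M=A$, $N=I$ and $v$ is arbitrary.
* **(H2)** For $b=0$, the only solution of (2) is zero.
* **(H3)** On the initial level set, the distance to the stationary points is at most a constant times the length of the proximal gradient direction, whenever that length is small [10, Assumption 1].

Under (H1) and feasibility, the stationary points of (3) are exactly the solutions [10, Proposition 3.1 and Theorem 3.1(a)]. Under (H2), all level sets are bounded [10, Proposition 3.3]. Hypotheses (H2) and (H3) are those of the linear convergence theorem [10, Theorem 4.2]. Related stationary point results for the Fischer–Burmeister (FB) function appear in [4,9].

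On the nonnegative orthant, a feasible row sufficient problem is solvable [5], and so has a solution of polynomial encoding length when its data are rational. See [6,8] for recent complexity results in that setting. For second-order cones, we know of no earlier worst-case iteration bounds or hardness results under (H1). We prove the following.

1. With (H1), (H3) and a bounded initial level set, the method of [10] can need $2^{2^{\Omega(n)}}$ iterations for a fixed accuracy. With (H2) as well, it can need $2^{2^{\Omega(\sqrt n)}}$. The same orders hold for every method with uniformly bounded steps and merit values (Theorem 4.1).
2. For $\psi_2$ and $\psi_5$, a matching upper bound $2^{2^{O(n)}}$ holds for feasible problems with (H1), a bounded initial level set and rational data of polynomial length (Theorem 4.2).
3. Under (H1) and (H2), computing a binary-encoded point of fixed accuracy is NP-hard, even if a small integer solution is promised (Theorem 5.1).
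4. Under (H1) and feasibility alone, approximate solutions always exist, but deciding exact solvability is complete for the existential theory of the reals (Proposition 5.1 and Theorem 5.2).

Repeated squaring by conic constraints is Khachiyan's idea; see Pataki and Touzov [11]. The result closest to Theorem 5.1 is due to Bienstock, Del Pia and Hildebrand [3, Theorem 2.6]. They show that it is NP-hard to distinguish short from exponentially long rational solutions of a nonconvex quadratic system. Their alternative concerns exact feasibility. Ours must survive errors of constant size, and must be realized by a merit function without spurious stationary points.

Section 2 builds the examples, and Section 3 verifies the hypotheses of [10] for them. Section 4 contains the iteration bounds and Section 5 the hardness results.

We write $[u]_+$ for the projection of $u$ onto $\mathcal K$, $\|\cdot\|$ for the Euclidean norm, and $e$ for the vector whose blocks are all $(1,0,\dots,0)$. The polar of the recession cone of $\Omega$ is $(0^+\Omega)^\circ$. Two vectors are *complementary* if they lie in $\mathcal K$ and are orthogonal.

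## 2. Preliminaries and examples

The vectors $[u]_+$ and $[-u]_+$ are complementary, and their difference is $u$. We measure accuracy in (2) by

$$\Theta(u):=\big\|A[u]_++b-[-u]_+\big\|_\infty .$$

The first lemma compares $\Theta$ with $f$. It also covers the unconstrained reformulation of [10] based on $\psi_{\rm FB}=\frac12\sum\|(x_i^2+y_i^2)^{1/2}-x_i-y_i\|^2$.

**Lemma 2.1.** *Suppose that all $n_i\in\{1,3\}$ and that each row of $A$ has absolute sum at most $33$. Let $\psi$ be one of $\psi_2$–$\psi_5$ with $(x,y)\in S$, or let $\psi=\psi_{\rm FB}$ with $(x,y)$ arbitrary. Then*
$$\Theta(x-y)\le\kappa(f(x,y)),$$
*where $\kappa$ is an increasing bijection of $[0,\infty)$ depending only on $\psi$ and $\gamma$.*

**Proof.** Put $\hat x=[x-y]_+$, $\hat y=[y-x]_+$ and $\phi=x-\hat x=y-\hat y$. On $S$,
$$\tau_i=\|\phi_i\|^2+\langle\hat x_i,y_i\rangle+\langle\hat y_i,x_i\rangle\ge\|\phi_i\|^2 .$$
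Hence each of $\psi_2$–$\psi_5$ satisfies $\psi\ge\omega(\max_i\|\phi_i\|)$ for an increasing bijection $\omega$ independent of $q$. The same holds for $\psi_{\rm FB}$, because on $\mathcal K^1$ and $\mathcal K^3$ the norm of the FB function is at least a constant times $\|\phi_i\|$ [2]. Since
$$A\hat x+b-\hat y=(Ax+b-y)-(A-I)\phi,$$
we may take $\kappa(F)=\sqrt{2F}+34\,\omega^{-1}(F/\gamma)$. $\square$

The next lemma allows monotone problems to be connected in series without losing row sufficiency.

**Lemma 2.2.** *Partition the blocks into ordered groups, and suppose that $A=(A_{JJ'})$ is lower triangular with respect to the groups. Assume that each $A_{JJ}$ is symmetric positive semidefinite and that $\operatorname{range}A_{JJ'}\subseteq\operatorname{range}A_{JJ}$ for $J'<J$.*

(a) *Hypothesis (H1) holds.*

(b) *If each $\ker A_{JJ}$ meets the cone of its group only at zero, then (H2) holds and (2) is solvable for every $b$.*

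**Proof.** (a) Let $\langle v_i,(A^Tv)_i\rangle\le0$ for every block $i$. We show by downward induction that $A_{JJ}v_J=0$. If this holds for all groups after $J$, the range condition gives $(A^Tv)_J=A_{JJ}v_J$. The nonpositive products belonging to $J$ therefore sum to $\langle v_J,A_{JJ}v_J\rangle\ge0$. Thus they all vanish, and $A_{JJ}v_J=0$.

(b) For $b=0$, upward induction gives $\langle x_J,A_{JJ}x_J\rangle=0$, and hence $x_J=0$. For general $b$, fix the groups before $J$. The conditions for group $J$ are then the optimality conditions of a convex quadratic program with Hessian $A_{JJ}$. Its objective is coercive on the cone, so it has a minimizer. $\square$

### 2.1. The amplifier

Fix an integer $\ell\ge2$, and let $m\in\{0,\ell\}$. For $\xi=(\xi_0,\dots,\xi_m)\in(\mathbb R^3)^{m+1}$, use the coordinates
$$t_j=\xi_{j1}+\xi_{j2},\qquad s_j=\xi_{j1}-\xi_{j2},\qquad r_j=\xi_{j3}.$$
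Then $\xi_j\in\mathcal K^3$ if and only if $t_j,s_j\ge0$ and $t_js_j\ge r_j^2$.

For $m=0$, let $B\xi=(r_0,s_0)$. For $m=\ell$, let $B\xi$ have the components

$$r_0,\quad s_0,\quad 2t_j-t_{j-1}\ (1\le j\le\ell),\quad 2r_1-t_1,\quad 2r_{j+1}-s_j\ (1\le j<\ell),\quad s_\ell .\tag{4}$$

Put $Q=B^TB$, and let $g$ be the coordinate vector of $r_0$. Note that $Qg=g$. The *amplifier with input* $a\in\mathbb R$ is the problem of finding complementary $\xi,\eta\in(\mathcal K^3)^{m+1}$ with

$$\eta=Q\xi-ag+2e .\tag{5}$$

We record two properties.

* If $a=0$, the only solution is $(\xi,\eta)=(0,2e)$, because $0=\langle\xi,\eta\rangle=\|B\xi\|^2+2\langle e,\xi\rangle$.
* If $m=\ell$, then $\ker Q$ meets the cone only at zero. Indeed, for $\xi$ in the cone with $B\xi=0$, we obtain successively $s_\ell=0$, $r_\ell=0$, $s_{\ell-1}=0,\dots,r_1=0$. Then $t_1=0$, so all $t_j$ vanish.

Appendix A shows that a large input forces $t_0$ to be at least of order $|a|^{4/3}$, even when (5) holds only approximately. The extra blocks for $m=\ell$ secure (H2) while preserving this growth up to a doubly exponential scale.

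### 2.2. The tower

A *tower with input* $a$ consists of $3\ell$ amplifiers $(\xi^i,\eta^i)$ with inputs
$$a_1=a,\qquad a_{i+1}=16\,t_0(\xi^i).$$
Each input enters along $g\in\operatorname{range}Q$, as Lemma 2.2 requires.

### 2.3. The test problem

For a positive integer $H$, the problem $\mathcal P(\ell,m,H)$ consists of two scalar blocks with

$$y_1=x_1/H-1,\qquad y_2=x_2-2x_1+H,\tag{6}$$

followed by a tower with input $a=x_1-x_2$. Its dimension is
$$n=9\ell(m+1)+2 .$$

The absolute row and column sums of $B$ are at most $6$ and $5$, so the absolute row sums of $Q$ are at most $30$. A row of $A$ that receives an amplifier input has absolute sum at most $1+32$. Thus Lemma 2.1 applies. All entries of $A$ except $1/H$ are integers, and $b=(-1,H,2e)$.

We use the starting point
$$w^0=(0,[b]_+),$$
for which $f(w^0)=1/2$.

## 3. Properties of the constrained reformulation

In this section, $\psi$ is any of $\psi_2$–$\psi_5$.

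**Proposition 3.1.** *The problem $\mathcal P(\ell,m,H)$ satisfies (H1). Its only solution, and the only stationary point of (3), is*
$$w^*=(x^*,y^*),\qquad x^*=(H,H,0),\qquad y^*=(0,0,2e).$$
*In particular, $x^*+y^*\in\operatorname{int}\mathcal K$ and $\|w^0-w^*\|=\sqrt3H$. The level set $\{w\in S\mid f(w)\le f(w^0)\}$ is bounded. If $m=\ell$, then (H2) holds.*

**Proof.** Take each scalar block and each amplifier as a group. Lemma 2.2 gives (H1), and also (H2) when $m=\ell$.

By (6), a solution has $x_1=H$ and then $x_2=H$. The tower thus has input zero, and its amplifiers successively equal $(0,2e)$. The assertion about stationary points follows from [10, Theorem 3.1(a)].

For $m=\ell$, boundedness follows from (H2). Let $m=0$. On the level set, $\|Ax+b-y\|\le1$, and all $\tau_i$ are bounded by some $G$. The inequalities $y_1\ge x_1/H-2$ and $y_2\ge x_2-2x_1-1$ therefore bound $x_1$ and then $x_2$. For an amplifier with input $a$,
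$$G\ge\langle\xi,\eta\rangle\ge r_0^2-ar_0+2\xi_{01}-\|\xi\|\ge(2-\sqrt2)\xi_{01}-a^2/4 .$$
This bounds the amplifiers one after another. Hence $x$ is bounded, and so is $y$. $\square$

For $w\in S$ and $\rho>0$, the proximal gradient direction is
$$d_\rho(w)=\Pi_S\big(w-\rho^{-1}\nabla f(w)\big)-w,$$
where $\Pi_S$ is the projection onto $S$. It vanishes exactly at stationary points.

**Proposition 3.2.** *The problem $\mathcal P(\ell,m,H)$ satisfies (H3), uniformly for $\rho$ in any compact subset of $(0,\infty)$.*

**Proof.** In each block, one of $x_i^*,y_i^*$ is zero and the other is $\mu_ie$ with $\mu_i\ge1$. Let $p=(p_x,p_y)$ belong to the tangent cone of $S$ at $w^*$. Let $\zeta_i\in\mathcal K^{n_i}$ be the part of $p$ corresponding to the zero member of block $i$.

At $w^*+p$ we have $x_i\circ y_i=\mu_i\zeta_i+O(\|p\|^2)$. For each of the four functions, it follows that $\nabla f(w^*)=0$ and
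$$\langle p,\nabla^2f(w^*)p\rangle\ge\|Ap_x-p_y\|^2+\gamma\sum_i\zeta_{i1}^2 .$$
If the right side vanishes, then $p_y$ is zero in the scalar blocks and $p_x$ is zero in the tower. The equation $p_y=Ap_x$ then gives $p=0$. By compactness and Taylor's formula, there are $c_1,c_2>0$ such that
$$\langle\nabla f(w),w-w^*\rangle\ge c_1\|w-w^*\|^2,\qquad\|\nabla f(w)\|\le c_2\|w-w^*\|$$
for $w\in S$ near $w^*$.

For $d=d_\rho(w)$, the projection inequality is $\langle\nabla f(w)+\rho d,\,w^*-w-d\rangle\ge0$. Together with the last display, it yields
$$c_1\|w-w^*\|\le(c_2+\rho)\|d\|$$
near $w^*$. On the rest of the compact level set, $\|d_\rho(w)\|$ is bounded away from zero by Proposition 3.1. $\square$

## 4. The number of descent iterations

Algorithm 4.1 of [10], which we call PGD, has parameters $\beta,\sigma\in(0,1)$ and $0<\underline\rho\le\bar\rho$. It chooses $\rho_k\in[\underline\rho,\bar\rho]$, computes $d^k=d_{\rho_k}(w^k)$, and sets $w^{k+1}=w^k+\alpha_kd^k$. The stepsize $\alpha_k$ is the largest of $1,\beta,\beta^2,\dots$ satisfying
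$$f(w^{k+1})\le f(w^k)+\sigma\alpha_k\langle\nabla f(w^k),d^k\rangle .$$
We omit the stopping test, which can only return one of these iterates. By [10, Lemma 4.1], $\langle\nabla f(w^k),d^k\rangle\le-\frac12\rho_k\|d^k\|^2$. Therefore

$$f(w^k)-f(w^{k+1})\ge\tfrac12\sigma\underline\rho\,\alpha_k\|d^k\|^2 .\tag{7}$$

The following lemma says that, inside a doubly exponential ball, a tower acts as the side constraint $a\approx0$.

**Lemma 4.1.** *Let $h\ge1$. Suppose that complementary pairs $(\xi^i,\eta^i)$ satisfy the equations of a tower with input $a$, up to an error of at most $h$ in each coordinate. If $\|\xi^i\|_\infty\le h\,2^{2^\ell}$ for all $i$, then $|a|<32h$.*

**Proof.** Put $\lambda_1=|a|/(16h)$ and $\lambda_{i+1}=t_0(\xi^i)/h$. Lemma A.1 gives
$$\lambda_i\le\max\{1,\lambda_{i+1}\}^{3/4}.$$
If $\lambda_1\ge2$, then $\lambda_{i+1}\ge\lambda_i^{4/3}$ for all $i$, and hence
$$\log_2\lambda_{3\ell+1}\ge(64/27)^\ell>2^\ell+1,$$
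since $\ell\ge2$. This contradicts $t_0(\xi^{3\ell})\le2\|\xi^{3\ell}\|_\infty$. $\square$

**Theorem 4.1.** *Let $\psi$ be one of $\psi_2$–$\psi_5$ or $\psi_{\rm FB}$. Given $F,\Delta>0$, put*
$$h=\max\{1,\kappa(F),\sqrt2\Delta\},\qquad\varepsilon_0=\kappa^{-1}(3/4)>0,$$
*and fix an integer $H\ge132h$. For $\ell\ge2$ and $m\in\{0,\ell\}$, consider $\mathcal P(\ell,m,H)$. Let $\{w^k\}$ start at $w^0$ and lie in $S$ (or in $\mathbb R^{2n}$ for $\psi_{\rm FB}$). Suppose that*
$$f(w^k)\le F,\qquad\|w^{k+1}-w^k\|\le\Delta\qquad\text{for all }k.$$
*Then*
$$f(w^k)\ge\varepsilon_0\quad\text{and}\quad\|w^k-w^*\|>H\qquad\text{for all }k\le2^{2^\ell}.$$

**Proof.** Put $u^k=x^k-y^k$. Then $\Theta(u^k)\le h$ by Lemma 2.1, and $\|u^{k+1}-u^k\|\le h$. Since $[u^0]_+=0$, we have $\|[u^k]_+\|\le kh$. Thus Lemma 4.1 applies to the tower part of $([u^k]_+,[-u^k]_+)$ for all $k\le2^{2^\ell}$.

Fix such a $k$. Write $u=u^k$ and $p=\max\{u_1,0\}$. The second equation of (6) has residual $\delta=u_2-2p+H$, with $|\delta|\le h$. The input of the tower is
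$$a=p-\max\{u_2,0\}=\tfrac12\big(H-|u_2|-\delta\big).$$
From $a<32h$ we obtain
$$|u_2|>H-65h>H/2 .$$

Initially $u_2^0=-H$, and each step changes $u_2$ by at most $h$. Its sign therefore cannot change, so $u_2<-H+65h$. Consequently,
$$p=\tfrac12(u_2+H-\delta)<33h\le H/4 .$$
The first equation of (6) then has residual
$$p/H-1-\max\{-u_1,0\}\le-3/4 .$$
Hence $\Theta(u)\ge3/4$, and $f(w^k)\ge\varepsilon_0$.

Finally, $x_2^*-y_2^*=H$ and $u_2<-H/2$. Thus $\|w^k-w^*\|\ge(H-u_2)/\sqrt2>H$. $\square$

The constants $H$ and $\varepsilon_0$ do not depend on $\ell$. The obstruction is geometric: a continuous path from $w^0$ to $w^*$ within $\{f\le F\}$ must cross $u_2=0$, and it can do so only outside a ball of doubly exponential radius.

**Corollary 4.1.** *Fix one of $\psi_2$–$\psi_5$, the weight $\gamma$ and the parameters of PGD. There are constants $H$ and $\varepsilon_0>0$ such that PGD, started at $w^0$, needs more than $2^{2^\ell}$ iterations to reach $f<\varepsilon_0$ on $\mathcal P(\ell,m,H)$.*

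(a) *For $m=0$, we have $n=9\ell+2$. Hypotheses (H1) and (H3) hold, and the initial level set is bounded.*

(b) *For $m=\ell$, we have $n=9\ell(\ell+1)+2$. All of (H1)–(H3) hold.*

**Proof.** By (7) and $\alpha_k\le1$, Theorem 4.1 applies with $F=1/2$ and $\Delta=(\sigma\underline\rho)^{-1/2}$. The remaining assertions are Propositions 3.1 and 3.2. $\square$

For example, the experiments in [10] use $\psi_4$, $\gamma=10^5$, $\sigma=0.1$ and $\underline\rho=10$. Here $\omega(s)=\ln(1+s^4)$, so $h<3$ and $H=396$ suffices. With $\ell=10$, more than $2^{1024}$ iterations are needed in dimension $92$. The same holds in dimension $992$ with all of (H1)–(H3).

For the upper bound, we use the following consequence of the bounds of Basu and Roy [1]. Suppose that a bounded subset of $\mathbb R^\nu$ is defined by $O(\nu)$ polynomial equations and weak inequalities of degree at most $4$, with integer coefficients of at most $L$ bits. Then it lies in the ball of radius $2^{L2^{O(\nu)}}$ about the origin.

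**Theorem 4.2.** *Let $\psi$ be $\psi_2$ or $\psi_5$, and fix rational values of $\gamma$ and the parameters of PGD. Let $A$, $b$, $w^0\in S$ and $\varepsilon>0$ be rational, with total encoding length $L$. Suppose that (2) is feasible, (H1) holds, and $\{w\in S\mid f(w)\le f(w^0)\}$ is bounded. Then PGD reaches $f<\varepsilon$ within $2^{L2^{O(n)}}$ iterations.*

**Proof.** Consider the set $T$ of all $(w,d,\rho,\theta)$ with
$$w\in S,\quad\varepsilon\le f(w)\le f(w^0),\quad\underline\rho\le\rho\le\bar\rho,\quad d=d_\rho(w),\quad\theta\|d\|^2=1 .$$
There is no stationary point with $f\ge\varepsilon$. By compactness, $T$ is bounded.

Since $S$ is self-dual, the condition $d=d_\rho(w)$ is equivalent to
$$w+d\in S,\qquad\nabla f(w)+\rho d\in S,\qquad\langle w+d,\nabla f(w)+\rho d\rangle=0 .$$
Thus $T$ is defined by $O(n)$ conditions of degree at most $4$. After clearing denominators, their coefficients have $O(L)$ bits. So $T$ lies in a ball of radius $R=2^{L2^{O(n)}}$.

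As long as $f(w^k)\ge\varepsilon$, it follows that $\|w^k\|,\|d^k\|\le R$ and $\|d^k\|^2\ge1/R$. On the ball of radius $2R$, the gradient of $f$ has a Lipschitz constant $\Lambda=2^{O(L)}R^2$. The line search accepts every $\alpha\le\min\{1,(1-\sigma)\underline\rho/\Lambda\}$, so
$$\alpha_k\ge\min\{1,\beta(1-\sigma)\underline\rho/\Lambda\}.$$
By (7), each such iteration decreases $f$ by at least $2^{-O(L)}R^{-3}$. Since $f(w^0)\le2^{O(L)}$, the result follows. $\square$

The problems of Corollary 4.1(a) have $L=O(n^2)$. For data of polynomial length, the worst case in Theorem 4.2 is therefore $2^{2^{\Theta(n)}}$.

## 5. Computational complexity

A method that exploits triangular structure solves the test problem easily. The next result concerns arbitrary algorithms.

We use positive one-in-three satisfiability, which is NP-complete [13]. An instance is a family of triples of Boolean variables, and one must make exactly one variable in each triple true.

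**Theorem 5.1.** *From an instance with a total of $\ell$ variables and triples, one can construct in polynomial time a problem (2) satisfying (H1) and (H2). Its blocks have dimension $1$ or $3$, its data are integers of absolute value at most $132$, and it is solvable. Moreover:*

(a) *If the instance is satisfiable, there is a solution with $x\in\{0,132\}^n$.*

(b) *Every $u$ with $\Theta(u)\le1$ and $\|u\|\le2^{2^\ell}$ yields a satisfying assignment by rounding.*

*Consequently, unless P = NP, no polynomial-time algorithm outputs a binary-encoded rational $u$ with $\Theta(u)\le1$ for all problems that satisfy (H1) and (H2) and have a solution as in (a).*

**Proof.** Put $H=132$, and use towers with $m=\ell$. For each Boolean variable $j$, introduce three scalar components $p_j,p_j',p_j''$ of $x$. The corresponding components of $y$ are
$$p_j+p_j'-H,\qquad p_j+p_j'-H,\qquad p_j''-2p_j+H .$$
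Add a tower with input $p_j-p_j''$. For each triple $\{i,j,k\}$, add a tower with input $p_i+p_j+p_k-H$.

Take $(p_j,p_j')$ as one group. Its diagonal matrix is the $2\times2$ all-ones matrix, whose kernel meets $\mathbb R^2_+$ only at zero. Take each $p_j''$ and each amplifier as a further group. Lemma 2.2 gives (H1), (H2) and solvability.

(a) Set $p_j=H$ for true variables and $p_j=0$ for false ones. Set $p_j'=H-p_j$ and $p_j''=p_j$. All tower inputs vanish, so taking every $\xi=0$ gives a solution.

(b) Let $x=[u]_+$. Lemma 4.1 with $h=1$ bounds the absolute value of every tower input strictly by $32$. The equation for $p_j''$ gives $|p_j''-\max\{2p_j-H,0\}|\le1$. Hence
$$\big|\min\{p_j,H-p_j\}\big|=\big|p_j-\max\{2p_j-H,0\}\big|<33 .$$
Thus $|p_j-H\chi_j|<33$ for a unique $\chi_j\in\{0,1\}$. For each triple,
$$H\,|\chi_i+\chi_j+\chi_k-1|<3\cdot33+32<H .$$
So $\chi$ is a satisfying assignment.

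For the last assertion, run the supposed algorithm for its allotted time, round any output, and test the resulting assignment. On a satisfiable instance, the output has polynomial length. Its norm is therefore at most $2^{2^\ell}$ for large $\ell$, and the test succeeds by (b). On an unsatisfiable instance, the test cannot succeed. $\square$

Lemma 2.1 applies to these problems. It is therefore equally hard to find a rational point with $f\le\kappa^{-1}(1)$, for each merit function in that lemma.

The large approximate solutions of unsatisfiable instances cannot be removed by a different construction, even if (H2) is dropped. To see this for the extended problem (1), recall that the first term of $f$ is then $\frac12\|\pi\|^2$, where $\pi$ is the projection of $E(Mx-Ny+Pz)-c$ onto $\mathcal E^\circ$.

**Proposition 5.1.** *If (1) is feasible and satisfies (H1), then the infimum of $f$ over $x,y\in\mathcal K$ and $z$ is zero for $\psi=\psi_2$.*

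**Proof.** We apply the computation of [10, Theorem 3.1(a)] along a minimizing sequence. Let $V(\gamma)$ be the infimum. Ekeland's principle [7] gives a minimizing sequence along which the distance from $-\nabla f$ to the normal cone tends to zero.

Omit the sequence index and put $v=E^T\pi\in(0^+\Omega)^\circ$. There are $\mu,\nu\in\mathcal K$ with $\langle\mu,x\rangle=\langle\nu,y\rangle=0$ such that
$$(M^Tv)_i+\gamma\tau_iy_i-\mu_i\to0,\qquad-(N^Tv)_i+\gamma\tau_ix_i-\nu_i\to0 .$$
Since $f$ is bounded along the sequence, we may assume that $v\to\bar v\in(0^+\Omega)^\circ$. Then
$$0\le\gamma^2\tau_i^3+\langle\mu_i,\nu_i\rangle=\langle\gamma\tau_iy_i-\mu_i,\ \gamma\tau_ix_i-\nu_i\rangle\to-\langle(M^T\bar v)_i,(N^T\bar v)_i\rangle .$$
By (H1), all these limits vanish, so $\psi_2\to0$.

The same sequence now shows that $V(\gamma')\le V(\gamma)$ for every $\gamma'>0$. Hence $V$ is constant. Evaluating $f$ at a feasible point of (1) and letting $\gamma\downarrow0$ gives $V=0$. $\square$

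Whether this infimum is attained is hard to decide. Write $\exists\mathbb R$ for the complexity class of the existential theory of the reals.

**Theorem 5.2.** *Deciding solvability of (2) with integer data is $\exists\mathbb R$-complete, even under the promise that the problem is feasible and satisfies (H1).*

**Proof.** Membership is clear. It is $\exists\mathbb R$-complete to decide whether the vertices of a graph can be placed at points $p_j\in\mathbb R^2$, not necessarily distinct, so that all edges have length one [12]. By translation, we may require $p_j\ge0$.

Make the coordinates of the $p_j$ scalar components of $x$, with the corresponding components of $y$ identically zero. For each edge $ij$, add a block $\zeta\in\mathcal K^3$ of $x$ whose partner is $\zeta-(0,p_i-p_j)$. Complementarity in this block means $\zeta=[(0,p_i-p_j)]_+$, so $2\zeta_1=\|p_i-p_j\|$.

For the same edge, add a block $\xi\in\mathcal K^3$ with partner
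$$\eta=Q\xi-ag=(s_0,-s_0,r_0-a),\qquad a=2\zeta_1-1,$$
where $Q$ is the matrix for $m=0$. The condition $\eta\in\mathcal K^3$ forces $r_0=a$. Orthogonality then gives $s_0=0$, and hence $r_0=0$. Thus this block is solvable only if $a=0$, in which case $\xi=0$ solves it.

The whole problem is therefore solvable exactly when the placement exists. It satisfies (H1) by Lemma 2.2(a). It is feasible: take all $p_j=0$, all $\zeta=0$ and all $\xi=(1,0,-1)$. $\square$

## 6. Conclusions

Row sufficiency, bounded level sets and a local error bound do not prevent PGD from needing doubly exponentially many iterations. For $\psi_2$ and $\psi_5$, with data of polynomial length and a bounded initial level set, the worst case is $2^{2^{\Theta(n)}}$. Unless P = NP, no other algorithm reaches fixed accuracy in polynomial time in the binary model under (H1) and (H2), even when a small solution exists.

Under (H2), our bounds leave the inner exponent between the orders $\sqrt n$ and $n$. The constructions also say nothing about the stronger copositivity conditions in [10, Theorem 3.1(b),(c)].

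## Appendix A

**Lemma A.1.** *Let $h\ge1$, $\ell\ge2$ and $m\in\{0,\ell\}$. Suppose that $\xi,\eta\in(\mathcal K^3)^{m+1}$ are complementary and*
$$\eta=Q\xi-ag+2e+\delta,\qquad\|\delta\|_\infty\le h,\qquad\|\xi\|_\infty\le h\,2^{2^\ell}.$$
*Then $|a|\le16h\max\{1,t_0/h\}^{3/4}$.*

**Proof.** Denote the coordinates of $\xi_0/h$ by $t,s,r$, and those of $\eta_0/h$ by $t',s',r'$.

We first bound $t'$. Define $\bar\xi$ by $\bar t_0=1$, $\bar s_0=\bar r_0=0$, and, for $1\le j\le m$,
$$\bar t_j=2^{-j},\qquad\bar r_j=2^{-j}\theta_j,\qquad\bar s_j=2^{-j}\theta_j^2,\qquad\theta_j=2^{-2^{j-1}} .$$
This vector lies in the cone. Since $\theta_j\le1/2$,
$$\langle g,\bar\xi\rangle=0,\qquad\langle e,\bar\xi\rangle=\tfrac12\sum_j(\bar t_j+\bar s_j)\le\tfrac98,\qquad\|\bar\xi\|_1=\sum_j(\bar t_j+\bar r_j)\le\tfrac52 .$$

If $m=0$, then $B\bar\xi=0$. If $m=\ell$, all components in (4) vanish at $\bar\xi$ except the last, which equals $2^{-\ell-2^\ell}$. Since $s_\ell\le2\|\xi\|_\infty$ in the latter case, we have $\langle B\xi,B\bar\xi\rangle\le h/2$ in both cases. Every block contributes nonnegatively to $\langle\eta,\bar\xi\rangle$, so
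$$\tfrac12ht'\le\langle\eta,\bar\xi\rangle\le\tfrac12h+\tfrac94+\tfrac52h\le6h .$$
Thus $t'\le12$.

Next, pair the equation for $\eta$ with $(1,-1,0)$ in block $0$, and with $g$. This gives
$$2s-2\le s'\le2s+4,\qquad|a|/h\le|r|+|r'|+1 .\tag{8}$$

The matrices
$$\begin{pmatrix}t&r\\r&s\end{pmatrix},\qquad\begin{pmatrix}t'&r'\\r'&s'\end{pmatrix}$$
are positive semidefinite and orthogonal in the trace inner product. Their product is therefore zero. Comparing its diagonal entries gives $ss'=tt'$.

Put $\lambda=\max\{1,t\}$. By (8), $2s(s-1)\le ss'\le12\lambda$. Hence $s\le3\sqrt\lambda$, and then $s'\le10\sqrt\lambda$. It follows that
$$|r|\le\sqrt{ts}\le2\lambda^{3/4},\qquad|r'|\le\sqrt{t's'}\le11\lambda^{1/4}.$$
The last inequality in (8) now gives $|a|/h\le14\lambda^{3/4}$. $\square$
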